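# Second-order optimality conditions for semilinear elliptic control problems with nonsmooth integral constraints on the gradient of the state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove second order necessary and sufficient optimality conditions for semilinear Neumann control problems in $\mathbb R^N$ with bounds on the control and finitely many integral constraints on the gradient of the state. Suppose that the boundary is $C^{1,1}$, the coefficients are Lipschitz, and the reference state $\bar y$ belongs to $W^{3,q}$ with $q>\max\{N,2\}$. Then integrands of polynomial growth have to be $C^2$ only near the critical and boundary values of $\nabla\bar y$, which form a compact null set. Elsewhere $W^{1,q}_{loc}$ regularity, and in particular local Lipschitz continuity, is enough. Neither condition requires a constraint qualification. Under Robinson's qualification the sufficient condition is equivalent to quadratic growth. The underlying Taylor formula fails for exponents below $\max\{N,2\}$.

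**Keywords:** optimal control, second order conditions, semilinear elliptic equation, gradient constraints, nonsmooth integrands.

## 1 Introduction

This paper deals with second order optimality conditions for a distributed control problem with integral constraints on the gradient of the state. The problem was studied by Casas, Fernández and Mateos [7]. They assume $C^2$ integrands, and linear independence of the active constraints on a set where the control stays away from its bounds. They deduce quadratic growth in an $L^\infty$ neighbourhood from coercivity on an enlarged critical cone; see also Casas and Tröltzsch [9]. Casas and Mateos [8] avoided the enlargement by means of a pointwise condition on the Hamiltonian. Weaker qualifications were used by Bonnans and Zidani [6] and by Wachsmuth [17], who allows nonunique multipliers. Strong solutions were treated by Bayen, Bonnans and Silva [2] and by Bayen and Silva [3].

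All these works deal with twice differentiable data. Nonsmooth problems have been analysed through curvature functionals, which have been computed for convex or piecewise smooth functions of the control or of the state [10, 11, 15, 16]. We know of no second order theory of this kind for arbitrary Lipschitz integrands.

Our main results are Theorems 5 and 6. They cover the setting of [7], remove its qualification, and give a sufficient condition that is also necessary for quadratic growth under Robinson's condition. Their principal novelty is that the integrands may be neither differentiable, convex nor piecewise smooth. Assume a $C^{1,1}$ boundary, Lipschitz coefficients and $\bar y\in W^{3,q}(\Omega)$, $q>\max\{N,2\}$. Then an integrand of polynomial growth only has to be in $W^{1,q}_{loc}$, provided it is $C^2$ near a compact null set determined by $\bar y$. The second variation is explicit, and the nonsmooth part of the integrand enters it only through first derivatives.

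Section 2 treats the state equation. Section 3 contains the main tool, a second order Taylor formula for integrals with Sobolev integrands. In Section 4 we derive optimality conditions for an abstract problem whose functionals have such an expansion at one point. Section 5 applies them to the control problem and examines the assumptions.

Let us state the problem. The set $\Omega\subset\mathbb R^N$ is open and bounded, with $C^1$ boundary $\Gamma$ and outer normal $\nu$. We put
$$Ay=-\sum_{i,j=1}^N\partial_j(a_{ij}\partial_iy),\qquad a(y,\psi)=\sum_{i,j=1}^N\int_\Omega a_{ij}\,\partial_iy\,\partial_j\psi\,dx,$$
where the $a_{ij}\in C(\bar\Omega)$ are uniformly elliptic and not necessarily symmetric. The functions $f,L:\bar\Omega\times\mathbb R^2\to\mathbb R$ are continuous together with their first and second derivatives in $(y,u)$, and $f_y\le-\mu<0$. The functions $g_0,\dots,g_n:\mathbb R^N\to\mathbb R$ are continuous, with at most polynomial growth. The bounds $u_a\le u_b$ are two distinct elements of $L^\infty(\Omega)$, and $U_{ad}=\{u:u_a\le u\le u_b\}$. We consider
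$$\textbf{(P)}\quad\begin{cases}\text{Minimize } J(u)=G_0(u),\quad u\in U_{ad},\\ G_j(u)=0,\quad 1\le j\le n_e,\\ G_j(u)\le0,\quad n_e<j\le n,\end{cases}$$
where
$$G_j(u)=\int_\Omega\big[\delta_{j0}L(x,y_u,u)+g_j(\nabla y_u)\big]dx$$
and
$$Ay_u=f(x,y_u,u)\ \text{ in }\Omega,\qquad\partial_{\nu_A}y_u=0\ \text{ on }\Gamma.\tag{1}$$

**Remark 1** The problem of [7] corresponds to $g_0=0$, to $f$ and $L$ independent of $x$, and to $g_j\in C^2$ with derivatives of polynomial growth. In that case we need no further smoothness of $\Gamma$, $a_{ij}$ or $\bar y$.

## 2 State equation

Throughout, $\|\cdot\|_p$ is the $L^p$ norm and
$$q>\max\{N,2\},\qquad \frac1q+\frac1s=\frac12 .$$
The embeddings $W^{1,q}(\Omega)\subset C(\bar\Omega)$, $H^1(\Omega)\subset L^s(\Omega)$ and $L^2(\Omega)\subset(W^{1,s'}(\Omega))'$ are compact. Multiplication by a $W^{1,q}$ function is bounded on $H^1$.

We write $p_k\to p$ *boundedly* if $\{p_k\}$ is bounded in $L^\infty(\Omega)$ and converges to $p$ in measure. In this case $h_k\rightharpoonup h$ in $L^2(\Omega)$ implies $p_kh_k\rightharpoonup ph$.

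**Proposition 1** *Let $2\le p<\infty$ and $\mu\le c(x)\le\mu'$. For $\hat f\in(W^{1,p'}(\Omega))'$, the Neumann problem for $Az+cz=\hat f$ has a unique variational solution, and $\|z\|_{W^{1,p}}\le C\|\hat f\|_{(W^{1,p'})'}$. The same holds for $A^*$. If $\Gamma$ is $C^{1,1}$, the $a_{ij}$ are Lipschitz and $\hat f\in L^p(\Omega)$, then $\|z\|_{W^{2,p}}\le C\|\hat f\|_p$. The constants depend on $c$ only through $\mu$ and $\mu'$.*

For $c=1$ see [7, Proposition 1] and [12, Section 2.4.2]. The general case follows from the Lax–Milgram lemma and a finite bootstrap in $Az+z=\hat f+(1-c)z$.

We fix $\bar u\in U_{ad}$ with state $\bar y$. A bar over a function of $(x,y,u)$ means evaluation at $(x,\bar y(x),\bar u(x))$. For $h\in L^2(\Omega)$, $z_h$ is the solution of
$$Az=\bar f_yz+\bar f_uh\ \text{ in }\Omega,\qquad\partial_{\nu_A}z=0\ \text{ on }\Gamma .$$
A *variation in the direction $h$* is a sequence $u_k=\bar u+t_kh_k\in U_{ad}$ with $0<t_k\to0$ and $h_k\rightharpoonup h$ in $L^2(\Omega)$. We write $y_k=y_{u_k}$ and $z_k=(y_k-\bar y)/t_k$.

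**Theorem 1** *For $u\in U_{ad}$, problem (1) has a unique solution in $H^1(\Omega)\cap L^\infty(\Omega)$. For every $p<\infty$, the map $u\mapsto y_u$ is continuous from $(U_{ad},\|\cdot\|_2)$ into $W^{1,p}(\Omega)$ and has relatively compact range. Along a variation, $z_k\to z_h$ in $W^{1,s}(\Omega)$.*

*If $\Gamma$ is $C^{1,1}$ and the $a_{ij}$ are Lipschitz, then moreover $\{y_k\}$ is bounded in $W^{2,q}(\Omega)$, $y_k\to\bar y$ in $C^1(\bar\Omega)$, and $z_k\rightharpoonup z_h$ in $H^2(\Omega)$.*

*Proof.* Existence and uniqueness follow by truncation and monotonicity, as in [7, Theorem 1], and $\|y_u\|_\infty\le\mu^{-1}\|f(\cdot,0,u)\|_\infty$. Thus $Ay_u+y_u$ is bounded in $L^\infty(\Omega)$. Proposition 1 gives the compactness and the $W^{2,q}$ bound.

By the mean value theorem, $y_u-y_v$ solves $Az+cz=c'(u-v)$ with uniformly bounded $c\ge\mu$ and $c'$. This gives the continuity. In particular $Az_k+c_kz_k=c_k'h_k$, where $c_k\to-\bar f_y$ and $c_k'\to\bar f_u$ boundedly. So $\{z_k\}$ is bounded in $H^1(\Omega)$ and
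$$Az_k-\bar f_yz_k=c_k'h_k-(c_k+\bar f_y)z_k\rightharpoonup\bar f_uh\quad\text{in }L^2(\Omega).$$
Proposition 1 and the compact embeddings give the remaining assertions. □

Consequently each $G_j$ is continuous on $(U_{ad},\|\cdot\|_2)$.

## 3 Functionals involved in the control problem

### 3.1 A Taylor formula for Sobolev integrands

It is known that the derivative of a sufficiently integrable function defines a bounded quadratic form on $H^1$; see Maz'ya and Verbitsky [14]. We need a nonlinear version of this fact. Its proof combines a change of variables with the Lipschitz truncation of Acerbi and Fusco [1].

**Lemma 1** *For $\Phi\in C_c^\infty(\mathbb R^N)$, $\rho\in W^{1,q}(\mathbb R^N)$ and $V\in H^1(\mathbb R^N)^N$,*
$$\Big|\int_{\mathbb R^N}\rho\,\big[\Phi(x+V)-\Phi(x)-\nabla\Phi(x)\cdot V\big]dx\Big|\le C\,\|\Phi\|_{W^{1,q}}\|\rho\|_{W^{1,q}}\|V\|_{H^1}^2,\tag{2}$$
*with $C=C(N,q)$.*

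*Proof.* We normalize $\|\Phi\|_{W^{1,q}}=\|\rho\|_{W^{1,q}}=1$, so that $\|\Phi\|_\infty+\|\rho\|_\infty\le C$. Let $I(V)$ be the integral in (2).

Suppose first that $V$ is Lipschitz with constant at most $1/2$. For $0\le t\le1$, the map $T_t=\mathrm{id}+tV$ is a bi-Lipschitz bijection of $\mathbb R^N$, and
$$\det DT_t\ge2^{-N},\qquad|1-\det DT_t|\le C|DV|.$$
Composition with $T_t$ is therefore bounded on every $L^p$, uniformly in $t$. Set $W=\rho V$, so that $\|W\|_{H^1}\le C\|V\|_{H^1}$. We have
$$I(V)=\int_0^1\!\!\int\big[\nabla\Phi(T_t)-\nabla\Phi\big]\cdot W\,dx\,dt .$$
The change of variables formula gives $\int\nabla\Phi\cdot W\,dx=\int\nabla\Phi(T_t)\cdot W(T_t)\det DT_t\,dx$. Hence the inner integral equals
$$\int\nabla\Phi(T_t)\cdot\big[W-W(T_t)\big]dx+\int\nabla\Phi(T_t)\cdot W(T_t)\,(1-\det DT_t)\,dx .$$
The second term is bounded by $C\|\nabla\Phi\|_q\|W\|_s\|DV\|_2$. For smooth $W$ we have $|W-W(T_t)|\le|V|\int_0^1|DW|(T_\tau)\,d\tau$, so the first term is bounded by $C\|\nabla\Phi\|_q\|V\|_s\|DW\|_2$. This bound extends to $W\in H^1$ by density, and (2) follows.

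For general $V$, let $\theta$ be the Hardy–Littlewood maximal function of $|V|+|DV|$. Outside a null set,
$$|V(x)|\le\theta(x),\qquad|V(x)-V(x')|\le c_N|x-x'|\,(\theta(x)+\theta(x')).$$
Let $\mathcal E$ be the union of this null set and $\{\theta>1/(4c_N)\}$. The maximal inequality gives $|\mathcal E|\le C\|V\|_{H^1}^2$. By Kirszbraun's theorem and projection onto a ball, the restriction of $V$ to $\mathbb R^N\setminus\mathcal E$ has an extension $\tilde V$ with Lipschitz constant at most $1/2$ and $|\tilde V|\le1/(4c_N)$. Then
$$\|\tilde V\|_{H^1}^2\le\|V\|_{H^1}^2+C|\mathcal E|\le C\|V\|^2_{H^1},$$
and
$$|I(V)-I(\tilde V)|\le C\int_{\mathcal E}\big(1+|\nabla\Phi||V-\tilde V|\big)dx\le C|\mathcal E|+C\|V-\tilde V\|_s|\mathcal E|^{1/2}\le C\|V\|_{H^1}^2 .$$
It remains to apply the first case to $\tilde V$. □

Let $w\in C^1(\bar\Omega)^m$, $1\le m\le N$. A point $x\in\Omega$ is *regular* if $Dw(x)$ is onto. A point $x\in\Gamma$ is regular if the restriction of $Dw(x)$ to the tangent space of $\Gamma$ is onto. The images of the other points are the *critical values* of $w$. They form a compact set.

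**Proposition 2** *Let $\Gamma$ be $C^{1,1}$ and $w\in W^{2,q}(\Omega)^m$. Let $\phi\in W^{1,q}(\mathbb R^m)$ have compact support containing no critical value of $w$. Then $\nabla\phi(w)\in L^q(\Omega)^m$. There is a matrix field $R\in W^{1,q}(\Omega)^{N\times m}$ with $Dw\,R=I$ near $w^{-1}(\operatorname{supp}\phi)$ and $\nu^TR=0$ on $\Gamma$, and*
$$B_\phi(\zeta)=-\sum_{l=1}^m\int_\Omega\partial_l\phi(w)\,\operatorname{div}(\zeta_l\,R\zeta)\,dx\tag{3}$$
*is a continuous quadratic form on $H^1(\Omega)^m$. If $0<t_k\to0$, $\zeta_k\rightharpoonup\zeta$ in $H^1(\Omega)^m$ and $\|t_k\zeta_k\|_\infty\to0$, then*
$$\frac1{t_k^2}\int_\Omega\big[\phi(w+t_k\zeta_k)-\phi(w)-t_k\nabla\phi(w)\cdot\zeta_k\big]dx\longrightarrow\frac12B_\phi(\zeta).\tag{4}$$

*Proof.* Choose a compact neighbourhood $S$ of $\operatorname{supp}\phi$, and $\varepsilon_0>0$, such that the closed $\varepsilon_0$-neighbourhood $S'$ of $S$ contains no critical value. Put $K=w^{-1}(S')$ and extend $w$ to a function in $W^{2,q}(\mathbb R^N)^m$.

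*Charts.* Near an interior point of $K$, we complete $w$ by $N-m$ linear functions to a $C^1$ diffeomorphism of class $W^{2,q}$. At a point of $K\cap\Gamma$ we have $m<N$. There we complete $w$ by $N-m-1$ linear functions and, as last component, a $C^{1,1}$ local defining function of $\Omega$, so that $\Omega$ corresponds to $\{\eta_N>0\}$. Cover $K$ by finitely many such charts $(O_i,\Psi_i)$, with $D\Psi_i$ and its inverse bounded. Take $\chi_i,\tilde\chi_i\in C_c^\infty(O_i)$ with $\sum\chi_i=1$ on $K$ and $\tilde\chi_i=1$ on $\operatorname{supp}\chi_i$.

Let $R$ consist of the first $m$ columns of $\sum_i\chi_i(D\Psi_i)^{-1}$. Then $R\in W^{1,q}$, $Dw\,R=I$ on $K$, and $\nu^TR=0$ on $\Gamma$.

Let $X$ be the space of functions $\psi\in W^{1,q}(\mathbb R^m)$ supported in $S$. Changing variables in the charts gives $\|\nabla\psi(w)\|_q\le C\|\psi\|_{W^{1,q}}$ for $\psi\in X$. By Hölder's inequality, $\|\zeta_lR\zeta\|_{W^{1,q'}}\le C\|\zeta\|_{H^1}^2$. Hence
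$$|B_\psi(\zeta)|\le C\|\psi\|_{W^{1,q}}\|\zeta\|^2_{H^1}.\tag{5}$$

*A uniform bound.* We claim that for smooth $\psi\in X$ and $v\in H^1(\Omega)^m$ with $\|v\|_\infty\le\varepsilon_0$,
$$\Big|\int_\Omega\big[\psi(w+v)-\psi(w)-\nabla\psi(w)\cdot v\big]dx\Big|\le C\|\psi\|_{W^{1,q}}\|v\|_{H^1}^2.\tag{6}$$
The integrand vanishes outside $K$, so it suffices to estimate the integral of its product with each $\chi_i$. Use the coordinates $\eta=(\eta',\eta'')=\Psi_i(x)\in\mathbb R^m\times\mathbb R^{N-m}$. That integral becomes the one in (2), with
$$\rho=\frac{\chi_i}{|\det D\Psi_i|}\circ\Psi_i^{-1},\qquad V=\big((\tilde\chi_iv)\circ\Psi_i^{-1},0\big),\qquad\Phi(\eta)=\psi(\eta')\vartheta(\eta'').$$
Here $\vartheta$ is a fixed cutoff function equal to one on a large ball. In a boundary chart the integration is over $\{\eta_N>0\}$. We then extend $\rho$ and $V$ evenly in $\eta_N$, which doubles the integral because $m<N$. Lemma 1 gives (6).

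Let $\phi_\varepsilon\in X$ be mollifications of $\phi$. Both sides of (6) are continuous in $\psi\in X$, so (6) holds also for $\psi=\phi-\phi_\varepsilon$.

*Passage to the limit.* Since $\zeta_k\to\zeta$ in $L^2$, the quotient in (4) with $\phi_\varepsilon$ in place of $\phi$ converges to $\frac12\int_\Omega\zeta\cdot D^2\phi_\varepsilon(w)\zeta\,dx$. As $Dw\,R=I$ on $K$,
$$\zeta\cdot D^2\phi_\varepsilon(w)\zeta=\sum_l\nabla\big(\partial_l\phi_\varepsilon(w)\big)\cdot\zeta_lR\zeta .$$
Integrating by parts and using $\nu^TR=0$, we see that this limit is $\frac12B_{\phi_\varepsilon}(\zeta)$. By (5) and (6), replacing $\phi_\varepsilon$ by $\phi$ changes both the quotient, for large $k$, and the limit by at most $C\|\phi-\phi_\varepsilon\|_{W^{1,q}}$. Letting $\varepsilon\to0$ proves (4). □

### 3.2 Expansion of the cost and the constraints

Our hypothesis on the integrands at $\bar u$ is the following.

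**(H)** Each $g_j$ is a finite sum of functions $g$ of the following two kinds.

1. The function $g$ is continuous. There are $\xi\in L^q(\Omega)^N$, a measurable field $M$ of symmetric matrices, $\kappa\in L^{q/2}(\Omega)$ and $C,r>0$ such that, for almost every $x$, the remainder
$$\omega_x(\eta)=g(\nabla\bar y(x)+\eta)-g(\nabla\bar y(x))-\xi(x)\cdot\eta$$
satisfies
$$\omega_x(\eta)=\tfrac12\eta\cdot M(x)\eta+o(|\eta|^2)\ \text{ as }\eta\to0,\qquad|\omega_x(\eta)|\le(\kappa(x)+C|\eta|^r)|\eta|^2\ \text{ for all }\eta .$$
2. We have $g=\phi\circ\gamma$, where $\gamma\in C^2(\mathbb R^N)^m$, $1\le m\le N$, and $\phi\in W^{1,q}(\mathbb R^m)$ has compact support containing no critical value of $w=\gamma(\nabla\bar y)$.

If a term of the second kind is present, we also require
$$\Gamma\text{ is of class }C^{1,1},\qquad a_{ij}\text{ are Lipschitz},\qquad\bar y\in W^{3,q}(\Omega).\tag{7}$$

A $C^2$ function whose first and second derivatives grow polynomially is of the first kind. Thus (H) always holds in the setting of [7]. The next result gives a much larger class.

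**Proposition 3** *Assume (7) and put*
$$Z=\nabla\bar y\,\big(\Gamma\cup\{x\in\Omega:\det D^2\bar y(x)=0\}\big).$$
*Then $Z$ is compact and has Lebesgue measure zero. If each $g_j$ belongs to $W^{1,q}_{loc}(\mathbb R^N)$ and is $C^2$ in a neighbourhood of $Z$, then (H) holds.*

*Proof.* The set $Z$ is the set of critical values of $\nabla\bar y\in C^1(\bar\Omega)^N$. It is null by the area formula. Take cutoff functions $\vartheta_1,\vartheta_2\in C_c^\infty(\mathbb R^N)$ as follows: $\vartheta_1=1$ near $Z$, with support in an open set where $g_j$ is $C^2$, and $\vartheta_2=1$ near $\nabla\bar y(\bar\Omega)$. Then $\vartheta_1g_j$ is of the first kind. So is $(1-\vartheta_2)g_j$, with $\xi=0$ and $M=0$. Finally, $(\vartheta_2-\vartheta_1)g_j$ is of the second kind with $\gamma=\mathrm{id}$. □

To each term in (H) we attach a field $\xi\in L^q(\Omega)^N$ and a quadratic form $B$. For the first kind, $\xi$ is the given field and $B(z)=\int_\Omega\nabla z\cdot M\nabla z\,dx$. For the second kind, $\xi=D\gamma(\nabla\bar y)^T\nabla\phi(w)$ and
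$$B(z)=B_\phi\big(D\gamma(\nabla\bar y)\nabla z\big)+\sum_{l=1}^m\int_\Omega\partial_l\phi(w)\,\nabla z\cdot D^2\gamma_l(\nabla\bar y)\nabla z\,dx .$$
Let $\xi_j$ and $B_j$ be the sums over the terms of $g_j$.

**Remark 2** Suppose that $m=1$ and that $\phi$ is piecewise $C^2$, with a jump $[\phi']$ of its derivative at $c$. The divergence theorem turns (3) into
$$B_\phi(\zeta)=\int_\Omega\phi''(w)\zeta^2dx+[\phi']\int_{\{w=c\}}\frac{\zeta^2}{|\nabla w|}\,d\mathcal H^{N-1}.\tag{8}$$
For example, under (7) the integrand $(|\eta|-c)^+$ is admissible whenever $c>0$ and $c^2$ is not a critical value of $|\nabla\bar y|^2$. The level set may meet $\Gamma$.

**Remark 3** For $1\le p<2$, the integrand $|\eta|^p$ is of the first kind if $|\nabla\bar y|^{p-2}\in L^{q/2}(\Omega)$. Indeed, the concavity of $t\mapsto t^{p/2}$ gives $0\le\omega_x(\eta)\le\frac p2|\nabla\bar y(x)|^{p-2}|\eta|^2$. This covers the total variation of the state when $N\ge2$, $q<2N$, and $\bar y\in C^2(\bar\Omega)$ has only nondegenerate critical points.

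By Proposition 1 there is a unique adjoint state $\bar\varphi_j\in W^{1,q}(\Omega)\subset C(\bar\Omega)$ such that
$$a(\psi,\bar\varphi_j)=\int_\Omega\big[(\bar f_y\bar\varphi_j+\delta_{j0}\bar L_y)\psi+\xi_j\cdot\nabla\psi\big]dx\qquad\forall\psi\in H^1(\Omega).\tag{9}$$
We define
$$H_j(x,y,u)=\delta_{j0}L(x,y,u)+\bar\varphi_j(x)f(x,y,u),$$
$$E_j(x,v)=H_j(x,\bar y(x),v)-H_j(x,\bar y(x),\bar u(x)),$$
$$F_j(h)=\int_\Omega\big[\bar H_{j,yy}z_h^2+2\bar H_{j,yu}z_hh\big]dx+B_j(z_h).$$
By Propositions 1 and 2, each $F_j$ is a continuous quadratic form on $L^2(\Omega)$. As in the decomposition result of [2], we leave the increment of the Hamiltonian in the control unexpanded.

**Theorem 2** *Assume (H). Along every variation in the direction $h$,*
$$G_j(u_k)-G_j(\bar u)=\int_\Omega E_j(x,u_k)\,dx+\frac{t_k^2}2F_j(h)+o(t_k^2),\qquad0\le j\le n.\tag{10}$$

*Proof.* We first show that each term $g$ in (H) satisfies
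$$\frac1{t_k^2}\int_\Omega\big[g(\nabla y_k)-g(\nabla\bar y)-t_k\xi\cdot\nabla z_k\big]dx\to\frac12B(z_h).\tag{11}$$

For the first kind, every subsequence has a further subsequence along which $\nabla z_k\to\nabla z_h$ almost everywhere. Then $t_k^{-2}\omega_x(t_k\nabla z_k)\to\frac12\nabla z_h\cdot M\nabla z_h$ almost everywhere. These functions are dominated by $(\kappa+C|\nabla y_k-\nabla\bar y|^r)|\nabla z_k|^2$, which converges in $L^1(\Omega)$ by Theorem 1. This proves (11).

For the second kind, write $\gamma(\nabla y_k)=w+t_k\zeta_k$, where
$$\zeta_k=\Theta_k\nabla z_k,\qquad\Theta_k=\int_0^1D\gamma\big(\nabla\bar y+\tau(\nabla y_k-\nabla\bar y)\big)d\tau .$$
By Theorem 1, $\{\Theta_k\}$ is bounded in $W^{1,q}$ and converges uniformly to $D\gamma(\nabla\bar y)$. Hence $\zeta_k\rightharpoonup D\gamma(\nabla\bar y)\nabla z_h$ in $H^1$, and $t_k\zeta_k\to0$ uniformly. Taylor's formula for $\gamma$ gives
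$$\frac1{t_k}\big(\zeta_k-D\gamma(\nabla\bar y)\nabla z_k\big)_l\to\frac12\nabla z_h\cdot D^2\gamma_l(\nabla\bar y)\nabla z_h\quad\text{in }L^{s/2}(\Omega).$$
Together with (4), this proves (11).

Now take $\psi=y_k-\bar y$ in (9), and test the state equations with $\bar\varphi_j$. With (11) we obtain
$$G_j(u_k)-G_j(\bar u)=\int_\Omega\big[H_j(x,y_k,u_k)-\bar H_j-t_k\bar H_{j,y}z_k\big]dx+\frac{t_k^2}2B_j(z_h)+o(t_k^2).$$
The integrand equals $E_j(x,u_k)+t_k^2(\frac12p_kz_k^2+p_k'h_kz_k)$, where $p_k\to\bar H_{j,yy}$ and $p_k'\to\bar H_{j,yu}$ boundedly. Since $z_k\to z_h$ in $L^2(\Omega)$, (10) follows. □

## 4 Optimality conditions for an abstract optimization problem

In this section **(Q)** is a problem of the same form as (P), with arbitrary functionals $G=(G_0,\dots,G_n):U_{ad}\to\mathbb R^{n+1}$ and $J=G_0$. We fix a feasible $\bar u$ at which all constraints are active, and make two assumptions.

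**(A1)** $G$ is continuous for the $L^2$ norm.

**(A2)** There are continuous quadratic forms $F=(F_0,\dots,F_n)$ on $L^2(\Omega)$ and a Carathéodory function $E=(E_0,\dots,E_n)$, with $E(x,\bar u(x))=0$, such that (10) holds along every variation. The function $E$ is $C^2$ in $v$. For $v$ in bounded sets and uniformly in $x$, $\partial_vE$ and $\partial_v^2E$ are bounded and $\partial_v^2E$ is uniformly continuous in $v$.

The form of the conditions below, including the violation function $\sigma$ and the selection of multipliers by the growth of the Hamiltonian, comes from Levitin, Milyutin and Osmolovskii [13] and Bonnans and Osmolovskii [4]. See also [5, 17] for Theorem 3. We give full proofs because no differentiability near $\bar u$ is available here.

Put
$$d=\partial_vE(\cdot,\bar u),\quad b=\partial_v^2E(\cdot,\bar u),\quad G'h=\int_\Omega dh\,dx,\quad Q(h)=\int_\Omega bh^2dx+F(h).$$
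A subscript $\lambda$ denotes the scalar product with $\lambda\in\mathbb R^{n+1}$. Along a variation,
$$E(x,u_k)=t_kdh_k+\tfrac12t_k^2b_kh_k^2,\qquad b_k\to b\ \text{ boundedly}.\tag{12}$$
Hence, if $h_k\to h$ strongly in $L^2(\Omega)$,
$$G(u_k)-G(\bar u)=t_kG'h_k+\tfrac12t_k^2Q(h)+o(t_k^2).\tag{13}$$

Let $\mathcal K$ be the cone of vectors $c\in\mathbb R^{n+1}$ with $c_j=0$ for $1\le j\le n_e$ and $c_j\le0$ otherwise. Its polar is $\mathcal K^\circ=\{\lambda:\lambda_j\ge0\text{ for }j=0\text{ and }j>n_e\}$. The violation function is
$$\sigma(u)=\operatorname{dist}\big(G(u)-G(\bar u),\mathcal K\big)=\max_{\lambda\in\mathcal K^\circ,\ |\lambda|\le1}\lambda\cdot\big(G(u)-G(\bar u)\big).$$
For feasible $u$ it equals $(J(u)-J(\bar u))^+$. The radial cone, the critical cone and the set of multipliers are
$$\mathcal R=\bigcup_{t>0}t\,(U_{ad}-\bar u),$$
$$C_{\bar u}=\{h\in L^2(\Omega):h\ge0\text{ where }\bar u=u_a,\ h\le0\text{ where }\bar u=u_b,\ G'h\in\mathcal K\},$$
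$$\Lambda=\{\lambda\in\mathcal K^\circ\setminus\{0\}:\lambda\cdot G'v\ge0\ \ \forall v\in\mathcal R\}.$$
If $\lambda\in\Lambda$ and $h\in C_{\bar u}$, then $d_\lambda h\ge0$ almost everywhere and $\lambda\cdot G'h\le0$. Hence $d_\lambda h=0$ almost everywhere.

Let $\Lambda^+$ be the set of $\lambda\in\mathcal K^\circ$ such that, for some $\omega>0$ and almost every $x$,
$$E_\lambda(x,v)\ge\omega\,(v-\bar u(x))^2\qquad\forall v\in[u_a(x),u_b(x)].\tag{14}$$
Clearly $\Lambda^+\subset\Lambda$. Robinson's qualification can be written as
$$\text{no }\lambda\in\Lambda\text{ has }\lambda_0=0.\tag{15}$$

The following density property is known; see [17, Section 2.2].

**Lemma 2** *The set $C_{\bar u}\cap\mathcal R$ is dense in $C_{\bar u}$.*

*Proof.* Let $h\in C_{\bar u}$. The sets $\Omega_k=\{u_a\le\bar u+h/k\le u_b\}$ increase to a set of full measure. The subspaces
$$Y_k=\{G'(\theta h):\theta\in L^\infty(\Omega),\ \theta=0\text{ outside }\Omega_k\}\subset\mathbb R^{n+1}$$
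increase, so they are constant from some $k_0$ on. For $k\ge k_0$, the vectors $r_k=G'(h\chi_{\Omega\setminus\Omega_k})$ belong to $Y_{k_0}$ and tend to zero. Hence $r_k=G'(\theta_kh)$, with $\theta_k=0$ outside $\Omega_{k_0}$ and $\|\theta_k\|_\infty\to0$. For large $k$, the function $h_k=(\chi_{\Omega_k}+\theta_k)h$ satisfies $\bar u+h_k/(2k)\in U_{ad}$ and $G'h_k=G'h$. Finally, $h_k\to h$ in $L^2(\Omega)$. □

**Theorem 3** *Assume (A1) and (A2). If $\bar u$ is a local solution of (Q) in the sense of $L^\infty(\Omega)$, then for every $h\in C_{\bar u}$ there is $\lambda\in\Lambda$ with $Q_\lambda(h)\ge0$.*

*Proof.* By Lemma 2 and the compactness of $\{\lambda\in\Lambda:|\lambda|=1\}$, we may take $h\in C_{\bar u}\cap\mathcal R$. Consider the convex set $\mathcal D=\frac12Q(h)+G'\mathcal R-\mathcal K$. If $0$ is not interior to $\mathcal D$, some $\lambda\ne0$ is nonnegative on $\mathcal D$, and this $\lambda$ has the required properties.

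Otherwise $\mathcal D$ contains a simplex that contains a ball $\{|r|\le2\delta\}$. Interpolating between the vertices, we find affine maps $v(r)\in\mathcal R$ and $c(r)\in\mathcal K$ with $\frac12Q(h)+G'v(r)-c(r)=r$. For small $t$, the controls $u_t(r)=\bar u+th+t^2v(r)$ belong to $U_{ad}$. By (A1) and (13),
$$G(u_t(r))-G(\bar u)=tG'h+t^2\big(c(r)+r+e_t(r)\big),$$
where $e_t$ is continuous and tends to zero uniformly on the ball. Brouwer's theorem gives $r$ with $r+e_t(r)=(-\delta,0,\dots,0)$. Then $u_t(r)$ is feasible and $J(u_t(r))\le J(\bar u)-\delta t^2$, which contradicts local optimality. □

**Theorem 4** *Assume (A1) and (A2), and consider the following statements.*

*(a) $\Lambda^+\neq\emptyset$, and for every $h\in C_{\bar u}\setminus\{0\}$ there is $\lambda\in\Lambda^+$ with $Q_\lambda(h)>0$.*

*(b) There are $\alpha,\varepsilon>0$ such that $\sigma(u)\ge\alpha\|u-\bar u\|_2^2$ for all $u\in U_{ad}$ with $\|u-\bar u\|_2<\varepsilon$.*

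*(c) There are $\alpha,\varepsilon>0$ such that $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_2^2$ for all feasible $u$ with $\|u-\bar u\|_2<\varepsilon$.*

*Then (a) and (b) are equivalent and imply (c). Under (15), all three are equivalent.*

*Proof.* It is clear that (b) implies (c). If (b) fails, we can pass to a subsequence and obtain a variation with
$$\|h_k\|_2=1,\qquad h_k\rightharpoonup h,\qquad\sigma(u_k)=o(t_k^2).\tag{16}$$

*(a) implies (b).* Suppose that (16) holds. By (10) and (12), $(G(u_k)-G(\bar u))/t_k\to G'h$, so $h\in C_{\bar u}$. Choose $\lambda\in\Lambda^+$, with $Q_\lambda(h)>0$ if $h\ne0$. Since $\lambda\cdot(G(u_k)-G(\bar u))\le|\lambda|\sigma(u_k)$, (10) gives
$$\limsup_k\,t_k^{-2}\int_\Omega E_\lambda(x,u_k)\,dx\le-\tfrac12F_\lambda(h).\tag{17}$$
The integrand is nonnegative. On $\Omega_0=\{d_\lambda=0\}$ it therefore equals $\frac12t_k^2(\lambda\cdot b_k)^+h_k^2$, by (12). Moreover $\sqrt{(\lambda\cdot b_k)^+}\,h_k\rightharpoonup\sqrt{b_\lambda^+}\,h$, and $h=0$ outside $\Omega_0$. By weak lower semicontinuity of the norm, the left side of (17) is at least $\frac12\int_\Omega b_\lambda h^2dx$. Hence $Q_\lambda(h)\le0$, which forces $h=0$. Now (14) and (17) give $\omega\le0$, a contradiction.

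*(b) implies (a).* Fix $h\in C_{\bar u}\cap\mathcal R$. Let $\mathcal P$ be the convex cone of all finite sums
$$(p,\beta)=\sum_lc_l\Big(\int_\Omega E(x,v_l)\,dx,\ \|v_l-\bar u\|_2^2\Big),\qquad c_l\ge0,\quad v_l\in U_{ad}.$$
Fix such a sum. For small $t$, Lyapunov's convexity theorem gives disjoint sets $\Omega_{l,t}$ such that the integrals of $1$, $E(\cdot,v_l)$ and $(v_l-\bar u)^2$ over $\Omega_{l,t}$ are $c_lt^2$ times their integrals over $\Omega$.

Put $u_t=v_l$ on $\Omega_{l,t}$ and $u_t=\bar u+th$ elsewhere. Then $(u_t-\bar u)/t$ is bounded in $L^2(\Omega)$ and converges to $h$ in measure, hence weakly. By (10),
$$G(u_t)-G(\bar u)=tG'h+t^2\big(\tfrac12Q(h)+p\big)+o(t^2).$$
Also $\|u_t-\bar u\|_2^2=t^2(\|h\|_2^2+\beta)+o(t^2)$. Since $G'h\in\mathcal K$, (b) yields
$$\max_{\lambda\in\mathcal K^\circ,\ |\lambda|\le1}\lambda\cdot\big(\tfrac12Q(h)+p\big)\ge\alpha\big(\|h\|_2^2+\beta\big)\qquad\forall(p,\beta)\in\mathcal P .$$
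By the minimax theorem, one $\lambda$ serves for all $(p,\beta)$. As $\mathcal P$ is a cone,
$$Q_\lambda(h)\ge2\alpha\|h\|_2^2,\qquad\int_\Omega\big[E_\lambda(x,v)-\alpha(v-\bar u)^2\big]dx\ge0\quad\forall v\in U_{ad}.$$
Take $v=u_a+\tau(u_b-u_a)$ on an arbitrary measurable set and $v=\bar u$ elsewhere, with $\tau\in[0,1]$ rational. This gives (14) with $\omega=\alpha$.

The vectors $\lambda\in\mathcal K^\circ$ with $|\lambda|\le1$ that satisfy (14) with $\omega=\alpha$ form a compact set. It is nonempty, since $h=0$ is allowed above. Lemma 2 now extends the conclusion to all $h\in C_{\bar u}$.

*(c) and (15) imply (b).* A hat will mean that the component of index $0$ is deleted. By (15) and separation, $\hat G'\mathcal R-\hat{\mathcal K}=\mathbb R^n$. So there are $\delta>0$, $v_j^\pm\in U_{ad}$ and $c_j^\pm\in\hat{\mathcal K}$ such that $\hat G'(v_j^\pm-\bar u)-c_j^\pm$ is $\pm\delta$ times the $j$-th unit vector.

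Suppose that (16) holds. For $r\in\mathbb R^n$ with $|r|\le t_k^2$ and $k$ large, define
$$u_k(r)=u_k+\sum_j\big[r_j^+(v_j^+-u_k)+r_j^-(v_j^--u_k)\big]\in U_{ad}.$$
For any choice of $r=r_k$, this is again a variation in the direction $h$. We apply (10) to both variations and use $|\partial_vE(x,v)-d(x)|\le C|v-\bar u(x)|$. Uniformly in $r$, we obtain
$$G(u_k(r))-G(u_k)=\sum_j\big[r_j^+G'(v_j^+-\bar u)+r_j^-G'(v_j^--\bar u)\big]+o(t_k^2).\tag{18}$$
Let $\hat c_k$ be the projection of $\hat G(u_k)$ onto $\hat{\mathcal K}$. Then
$$\hat G(u_k(r))=\hat c_k+\sum_j(r_j^+c_j^++r_j^-c_j^-)+\delta r+e_k(r),$$
where $e_k$ is continuous and $\sup|e_k|=o(t_k^2)$. Brouwer's theorem gives $r_k=-e_k(r_k)/\delta=o(t_k^2)$. The control $u_k(r_k)$ is feasible and lies at $L^2$ distance $t_k(1+o(1))$ from $\bar u$. By (16) and (18), its cost is at most $J(\bar u)+o(t_k^2)$. This contradicts (c). □

For $L^\infty$ neighbourhoods, (14) is replaced by a Legendre condition. Let $\Lambda^w$ be the set of $\lambda\in\Lambda$ such that, for some $\tau>0$,
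$$b_\lambda+\frac{2|d_\lambda|}{\min\{\tau,\,u_b-u_a\}}\ge\tau\qquad\text{a.e. in }\{u_a<u_b\}.\tag{19}$$

**Corollary 1** *Theorem 4 remains true if $\Lambda^+$ is replaced by $\Lambda^w$ and the restriction $\|u-\bar u\|_2<\varepsilon$ by $\|u-\bar u\|_\infty<\varepsilon$.*

*Proof.* Replace the bounds by $\max\{u_a,\bar u-\varepsilon\}$ and $\min\{u_b,\bar u+\varepsilon\}$. This does not change $\Lambda$, $C_{\bar u}$ or $Q$. Let $\Lambda^+_\varepsilon$ be the set $\Lambda^+$ of the new problem.

For $\lambda\in\Lambda$ and admissible increments $e=v-\bar u(x)$ we have, uniformly in $x$,
$$E_\lambda(x,v)=|d_\lambda||e|+\tfrac12b_\lambda e^2+o(e^2).$$
If $|e|\le\tau$, then $|e|\le\min\{\tau,u_b-u_a\}$. So (19) implies $\lambda\in\Lambda_\varepsilon^+$ for small $\varepsilon$. Conversely, let $\lambda\in\Lambda^+_\varepsilon$ and let $\tau$ be small. We obtain (19) by taking $|e|=\min\{\tau,u_b-u_a\}$ where $d_\lambda\ne0$, and letting $e\to0$ elsewhere. Thus $\Lambda^w=\bigcup_{\varepsilon>0}\Lambda_\varepsilon^+$.

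Theorem 4, applied to the new problems, gives every implication except that (a) implies (b). For this one we repeat its proof with $\|u_k-\bar u\|_\infty\to0$. That proof uses a single multiplier. It belongs to some $\Lambda^+_\varepsilon$, and $u_k$ satisfies the corresponding bounds for large $k$. □

## 5 Optimality conditions for problem (P)

Let $\bar u$ be feasible for (P) and satisfy (H). By the compactness in Theorem 1, uniform convergence of admissible states implies convergence in every $W^{1,p}(\Omega)$. Constraints inactive at $\bar u$ therefore remain inactive in all the neighbourhoods used below, and we delete them. Theorems 1 and 2 give (A1) and (A2).

For $\lambda\in\mathbb R^{n+1}$, put $\bar\varphi=\sum_j\lambda_j\bar\varphi_j$ and $H=\lambda_0L+\bar\varphi f$. Then $d_\lambda=\bar H_u$, $b_\lambda=\bar H_{uu}$ and
$$Q_\lambda(h)=\int_\Omega\big[\bar H_{yy}z_h^2+2\bar H_{yu}z_hh+\bar H_{uu}h^2\big]dx+\sum_{j=0}^n\lambda_jB_j(z_h).\tag{20}$$
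Condition (14) says that $H(x,\bar y(x),\cdot)$ has a minimum at $\bar u(x)$ with uniform quadratic growth.

### 5.1 First and second order necessary conditions

Theorem 3 applies directly.

**Theorem 5** *Let $\bar u$ be a local solution of (P) in the sense of $L^\infty(\Omega)$ that satisfies (H). For every $h\in C_{\bar u}$ there is $\lambda\ne0$, with $\lambda_0\ge0$ and $\lambda_j\ge0$ for $j>n_e$, such that*
$$\int_\Omega(\lambda_0\bar L_u+\bar\varphi\bar f_u)(u-\bar u)\,dx\ge0\quad\forall u\in U_{ad},\qquad Q_\lambda(h)\ge0 .$$
*Under (15) one can take $\lambda_0=1$.*

### 5.2 Second order sufficient conditions

**Theorem 6** *Let $\bar u$ be feasible for (P) and satisfy (H). Consider the following statements.*

*(a) $\Lambda^+\ne\emptyset$, and for every $h\in C_{\bar u}\setminus\{0\}$ the form (20) is positive at $h$ for some $\lambda\in\Lambda^+$.*

*(b) There are $\alpha,\varepsilon>0$ such that $\sigma(u)\ge\alpha\|u-\bar u\|_2^2$ for all $u\in U_{ad}$ with $\|y_u-\bar y\|_\infty<\varepsilon$.*

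*(c) There are $\alpha,\varepsilon>0$ such that $J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_2^2$ for all feasible $u$ with $\|y_u-\bar y\|_\infty<\varepsilon$.*

*Then (a) and (b) are equivalent and imply (c). Under (15), all three are equivalent.*

*The same assertions hold for the neighbourhoods $\|u-\bar u\|_2<\varepsilon$. They also hold for the neighbourhoods $\|u-\bar u\|_\infty<\varepsilon$, if $\Lambda^+$ is replaced by $\Lambda^w$.*

*Proof.* The last two assertions are Theorem 4 and Corollary 1. Each neighbourhood in (b) and (c) contains an $L^2$ neighbourhood of $\bar u$ in $U_{ad}$. So it only remains to prove that (a) implies (b).

If this fails, there are $u_k\in U_{ad}$ with $y_k=y_{u_k}\to\bar y$ uniformly and $\sigma(u_k)<\|u_k-\bar u\|_2^2/k$. Then $y_k\to\bar y$ in every $W^{1,p}(\Omega)$. Hence $\int_\Omega g_j(\nabla y_k)\,dx\to\int_\Omega g_j(\nabla\bar y)\,dx$ and
$$\int_\Omega\bar\varphi_j\big[f(x,y_k,u_k)-\bar f\big]dx=a(y_k-\bar y,\bar\varphi_j)\to0 .$$
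It follows that $G_j(u_k)-G_j(\bar u)-\int_\Omega E_j(x,u_k)\,dx\to0$. For $\lambda\in\Lambda^+$ we get
$$\omega\|u_k-\bar u\|_2^2\le|\lambda|\sigma(u_k)+o(1)\to0 .$$
This contradicts the assertion for $L^2$ neighbourhoods. □

**Remark 4** In the setting of [7], (H) is automatic, and the regularity assumption made there implies (15). The conclusion of [7, Theorem 9] is then equivalent to (a) with $\Lambda^w$. So the hypotheses of that theorem imply ours.

### 5.3 On the assumptions

We first show that, for smooth data, the requirement $\bar y\in W^{3,q}(\Omega)$ follows from the growth of the Hamiltonian whenever the adjoint state is in $W^{1,q}(\Omega)$. The solution of (9) has this regularity for any field $\xi_j\in L^q(\Omega)^N$.

**Proposition 4** *Let $\Gamma\in C^{2,1}$, $a_{ij}\in C^{1,1}(\bar\Omega)$ and $f,L\in C^2(\mathbb R^{N+2})$. Let $u_a,u_b\in W^{1,q}(\Omega)$, with $u_a<u_b$ in $\bar\Omega$. If (14) holds for the increment of $H=\lambda_0L+\varphi f$, with some $\varphi\in W^{1,q}(\Omega)$, then $\bar u\in W^{1,q}(\Omega)$ and $\bar y\in W^{3,q}(\Omega)$.*

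*Proof.* Write $\bar u=u_a+\theta(u_b-u_a)$ and $\mathbf p=(x,\bar y,\varphi,u_a,u_b)\in W^{1,q}$. The value of $H(x,\bar y(x),\cdot)$ at $u_a+\tau(u_b-u_a)$ is a $C^2$ function of $(\mathbf p(x),\tau)$. Use (14) at $x$ with $\tau=\theta(x')$, and at $x'$ with $\tau=\theta(x)$. Adding the two inequalities gives, for almost all $x$ and $x'$,
$$|\theta(x)-\theta(x')|^2\le C|\mathbf p(x)-\mathbf p(x')|\,|\theta(x)-\theta(x')| .$$
So $\theta$ is a Lipschitz function of $\mathbf p$, and $\bar u,\bar f\in W^{1,q}(\Omega)$. Elliptic regularity [12, Section 2.5.1] gives $\bar y\in W^{3,q}(\Omega)$. □

The next two examples share the following data: $\Omega=(0,\pi)$, the equation $-y''+y=u$, the bounds $|u|\le3$, and one constraint $G_1(u)\le0$. We take $\bar u=-2\cos x$, so that $\bar y'=\sin x$ and $Z=\{0,1\}$. The cost is
$$J(u)=\int_\Omega\Big[\frac\beta2(u-\bar u)^2-\bar\varphi_1(u-\bar u)\Big]dx,\qquad\beta>0,$$
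and the constant $c$ in $g_1$ is chosen so that $G_1(\bar u)=0$.

**Example 1** *The form (20) cannot be computed from almost everywhere second derivatives.* Let $g_1(\eta)=c-|\eta-\frac12|$. Proposition 3 applies. We have $C_{\bar u}=\{h:\int_\Omega\bar\varphi_1h\,dx=0\}$, and both $\Lambda$ and $\Lambda^+$ consist of the positive multiples of $\lambda=(1,1)$. By (8),
$$Q_\lambda(h)=\beta\|h\|_2^2-\frac4{\sqrt3}\Big(z_h'(\tfrac\pi6)^2+z_h'(\tfrac{5\pi}6)^2\Big).$$
The bracket is at most $\frac\pi6\|z_h''\|_2^2\le\frac\pi6\|h\|_2^2$. So for $\beta=2$, Theorem 6 gives quadratic growth.

The direction $h=5\cos2x$ is critical by symmetry, and $Q_\lambda(h)=\frac{25\pi}2\beta-8\sqrt3$. So for $\beta=\frac13$, Theorem 5 shows that $\bar u$ is not a local solution. With $g_1''=0$ almost everywhere, the formula of [7] would give the coercive form $\beta\|h\|_2^2$ in both cases.

**Example 2** *The smoothness near $Z$ in Proposition 3 cannot simply be dropped.* Let $\beta=1$ and $g_1(\eta)=\eta-c-((\eta-1)^+)^{5/4}$, and define $\bar\varphi_1$ by (9) with $\xi_1=1$. This integrand is $C^1$, is smooth except at $1\in Z$, and is affine on the range of $\bar y'$. The formal second variation is $\|h\|_2^2$.

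Take $z=-\sin^2x\cos x$, $h=-z''+z$ and $u_t=\bar u+th+t^2\|h\|_2^2\,\bar u$. Then $\int_\Omega\bar\varphi_1h\,dx=0$, $\int_\Omega\bar\varphi_1\bar u\,dx=2$ and $z'(\pi/2)=1$. Hence $y_{u_t}'\ge1+t/2$ on an interval of length comparable to $\sqrt t$. For some $c'>0$ and all small $t>0$,
$$G_1(u_t)\le2t^2\|h\|_2^2-c't^{7/4}<0,\qquad J(u_t)=-\tfrac32t^2\|h\|_2^2+O(t^3)<0=J(\bar u).$$
So $\bar u$ is not a local solution.

Finally we turn to the exponent. Let $\Omega\subset\mathbb R^N$ be smooth, with state equation $-\Delta y+y=u$. Let $\bar y\in C_c^\infty(\Omega)$ coincide with $|x|^2/2$ on a nonempty open set $O$. Since $Z$ is compact and null, $O$ contains a closed ball $S$ disjoint from $Z$.

**Proposition 5** *In this situation, let $1\le p<\max\{N,2\}$. There is a continuous $g\in W^{1,p}(\mathbb R^N)$, supported in $S$, such that $G_1(u)=\int_\Omega g(\nabla y_u)\,dx$ satisfies*
$$\limsup_{\|v\|_\infty\to0}\frac{|G_1(\bar u+v)+G_1(\bar u-v)-2G_1(\bar u)|}{\|v\|_2^2}=\infty .$$
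*In particular, if $\bar u$ is interior to $U_{ad}$ in $L^\infty(\Omega)$, no expansion as in (A2) exists.*

*Proof.* Let $X$ be the Banach space of continuous $W^{1,p}$ functions supported in $S$, with norm $\|g\|_\infty+\|\nabla g\|_p$. Let $X_k$ be the set of $g\in X$ for which the quotient is at most $k$ whenever $0<\|v\|_\infty\le1/k$. These sets are closed, convex and symmetric. If the claim fails, they cover $X$, and by Baire's theorem one of them contains a ball centred at zero.

Take $g$ smooth and $v=t(-\Delta z+z)$ with $z\in C_c^\infty(O)$. Letting $t\to0$ and polarizing, we obtain
$$\Big|\int_O\nabla z_1\cdot D^2g(x)\nabla z_2\,dx\Big|\le C\|g\|_X\|z_1\|_{H^2}\|z_2\|_{H^2}\qquad\forall z_1,z_2\in C_c^\infty(O).\tag{21}$$

We use coordinates centred at the centre of $S$. Fix a nonzero $\vartheta\in C_c^\infty(\{|x|<1\})$. For small $\varrho$ and $\ell$, put
$$z_2=\ell^2\vartheta(x/\varrho)\sin(x_1/\ell),\qquad g=\partial_1z_2 .$$
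Choose $z_1$ equal to $x_1$ on $\{|x|<\varrho\}$. By a cutoff we can arrange $\|z_1\|_{H^2}\le C\varrho^{N/2-1}$ if $N\ge2$, and $\|z_1\|_{H^2}\le C$ if $N=1$.

After an integration by parts, the left side of (21) is $\|\nabla g\|_2^2$. As $\ell\to0$, it tends to $\frac12\|\vartheta\|_2^2\varrho^N$, while
$$\limsup\|g\|_X\le C\varrho^{N/p},\qquad\limsup\|z_2\|_{H^2}\le C\varrho^{N/2}.$$
Thus $\varrho\le C\varrho^{N/p}$ if $N\ge2$, and $\varrho^{1/2}\le C\varrho^{1/p}$ if $N=1$. Both fail as $\varrho\to0$. □

Two cases remain open here. We have not decided the limiting exponent $q=\max\{N,2\}$. Also, (H) excludes states whose gradient stays at a point of nondifferentiability of an integrand on a set of positive measure.
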